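# Detecting Change Without Computing the Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

The change detector of Ben-David, Gehrke and Kifer compares a fixed reference window with a sliding window and raises an alarm when their relativized discrepancy exceeds a threshold. Over the class of all intervals, the known ways of updating this statistic exactly take time polynomial in the total window size $M$. We ask whether the alarm can be decided faster than the statistic can be computed. We give a deterministic algorithm that raises exactly the same alarms in $O(\log^3 M)$ worst-case time per point and linear space. It works for every threshold and every statistic with a convex acceptance region. In contrast, maintaining the value of the statistic is as hard as detecting triangles in graphs. Freezing the reference window also matters. If both windows slide and the threshold is $\alpha$, we obtain amortized time $\tilde O(1+(\alpha^2M)^{1/6})$, and a reduction from triangle detection matches the exponent $1/6$.

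## 1 Introduction

A two-window detector keeps a reference sample $X$ and a sample $Y$ of recent points, and looks for a set whose frequency differs too much between them. Ben-David, Gehrke and Kifer [3] proposed two *relativized discrepancies*, $\phi$ and $\Xi$, which scale this difference by an estimate of its standard deviation. The scaling makes changes in rare events visible, but it is expensive. With $M=|X|+|Y|$, they update the unscaled statistic in time $O(\log M)$, while $\phi$ and $\Xi$ over intervals take time $O(M^2)$. They ask whether faster recomputation is possible, and their experiments use $\phi$ and $\Xi$ only over initial segments.

The detector, however, uses only one bit of the statistic: whether it exceeds a threshold chosen in advance. In this paper we study the cost of that bit. We also ask whether the fixed reference window, adopted in [3] for statistical reasons, has computational value.

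### 1.1 Applications

**Monitoring.** A fast exact test over all intervals inherits the critical regions and error guarantees of [3] unchanged.

**Description.** After an alarm, a user wants to know which intervals caused it. We list them in polylogarithmic time each.

**Calibration.** Thresholds are obtained by simulating streams and recording the maximum of the statistic over time. We compute this maximum exactly in near-linear time.

### 1.2 Computational Requirements

We require the correct answer after every arrival, on every stream, including streams with repeated values. Our running times make no distributional assumptions. Comparisons of data points and arithmetic on $O(\log M)$-bit integers take unit time. For $\phi$ and $\Xi$ we take $\alpha^2$ to be a ratio of such integers. The notation $\tilde O$ hides factors polylogarithmic in $M$.

### 1.3 A Discussion of Known Methods

Both statistics are quasiconvex functions of an interval's two counts, so they can be recomputed from sorted data in time $O(M)$ [4]. Standard tools give a further improvement. At each node of a weight-balanced tree, keep the convex hulls of the count vectors of its prefixes, suffixes and substrings. A convex lattice polygon of diameter $s$ has $O(s^{2/3})$ vertices [10], so an update costs $O(M^{2/3})$. We know of no better exact bound for general windows and thresholds.

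Faster methods approximate the statistic by linear functions [1, 14] or scan a sparse family of sets [17]. Either change can alter the alarms.

### 1.4 Our Contributions

The table gives the time per point over the class of all intervals.

| Task | Upper bound | Barrier |
|---|---|---|
| Alarm, fixed reference | $O(\log^3M)$ worst case (Theorem 3.1) | |
| Alarm, both windows slide | $\tilde O(1+(\alpha^2M)^{1/6})$ amortized (Theorem 4.1) | $(\alpha^2M)^{1/6}$ for $\alpha\le M^{-1/8}$ (Theorem 5.1) |
| Value of $\phi$, fixed reference | $O(M^{2/3})$ (Section 1.3) | $M^{1/6}$ (Theorem 5.1) |

The barriers are conditional. Beating one by a polynomial factor with a combinatorial algorithm would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication.

Section 2 sets up the problem. Sections 3 and 4 give the two algorithms, and Section 5 states the reductions. Longer proofs are in the appendices.

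## 2 Convex Tests

Let $|X|=m_1$ and $|Y|=m_2$. For an interval containing $u$ points of $X$ and $v$ points of $Y$, put
$$\delta=\frac v{m_2}-\frac u{m_1},\qquad \mu=\frac12\Big(\frac u{m_1}+\frac v{m_2}\Big).$$
With $0/0=0$ and maxima taken over all intervals, the statistics of [3] are
$$\phi=\max\frac{|\delta|}{\sqrt{\min(\mu,1-\mu)}},\qquad \Xi=\max\frac{|\delta|}{\sqrt{\mu(1-\mu)}}.$$

**Definition 1 (Convex test).** A convex test is given by a convex region $R\subseteq[0,m_1]\times[0,m_2]$ containing $(0,0)$ and $(m_1,m_2)$. An interval is *significant* if $(u,v)\notin R$. The test raises an alarm if some interval is significant.

The tests $\phi>\alpha$ and $\Xi>\alpha$ are convex, because both denominators are concave in $\mu$. So is the two-sided Bernoulli likelihood ratio scan [12].

Both algorithms use the following familiar consequence of convexity.

**Lemma 2.1.** Let $h$ be convex. Let $A,B$ be finite nonempty sets of points $(x,y)$, with $x_a\le x_b$ for all $a\in A$ and $b\in B$. Then
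$$\max_{b\in B}\,[y_b+h(z+x_b)]-\max_{a\in A}\,[y_a+h(z+x_a)]$$
is nondecreasing in $z$ wherever it is defined.

*Proof.* It equals $\max_b\min_a[y_b-y_a+h(z+x_b)-h(z+x_a)]$, and each bracket is nondecreasing. □

## 3 An Algorithm for a Fixed Reference Window

**Theorem 3.1.** With $X$ fixed, any convex test can be run deterministically in $O(\log^3M)$ worst-case time per arrival and $O(M)$ space. Initialization takes $O(M\log^2M)$ time and $O(M\log M)$ membership queries to $R$. Every alarm comes with a significant interval.

Appendix A reduces the theorem to the next lemma. There, $U$ and $V$ are prefix counts of the two windows and $g$ is a boundary of $R$.

**Lemma 3.1.** Let $U_0\le\dots\le U_{N-1}$ be fixed and let $g$ be a concave function that can be evaluated in constant time. Put
$$S(i,j)=V_j-V_i-g(U_j-U_i)\qquad(i<j).$$
A pair maximizing $S$ can be maintained in $O(N)$ space, at a cost of $O(\log^3N)$ for adding any constant to a suffix $V_t,\dots,V_{N-1}$.

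One update can change $\Theta(N^2)$ scores. The idea of the proof is that only $O(\log^2N)$ stored comparisons need to be repeated.

### 3.1 Locked Pairs

By repeating the last index, assume that $N$ is a power of two. A *block* is a dyadic range of indices. It *straddles* $t$ if it contains both $t-1$ and $t$. At most $\log_2N$ blocks straddle a given $t$. We write $I<J$ if $I$ lies entirely to the left of $J$.

Let $J$ be a block with more than one element. An index $i<J$ *prefers* the right half of $J$ if the maximum of $S(i,\cdot)$ over $J$ is attained in that half. By Lemma 2.1, with $h=-g$ and $z=-U_i$, these are exactly the indices below some pointer $\lambda(J)$. Symmetrically, the indices $j>I$ that prefer the left half of a block $I$ are those with $j\ge\rho(I)$.

**Definition 2 (Locked pair).** Two non-singleton blocks $I<J$ are *locked* if $I$ straddles $\lambda(J)$ and $J$ straddles $\rho(I)$.

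If a pair is not locked, one of its blocks can be halved without losing the maximum of $S$ over $I\times J$. On the other hand, **each block belongs to at most $2\log_2N$ locked pairs**, since its partner must straddle one of its own two pointers.

We store:

1. the pointers of every block;
2. a maximizer of $S$ over $I\times J$, for every locked pair $(I,J)$;
3. a maximizer $\mathrm{top}(B)$ over pairs $i<j$ inside $B$, for every non-singleton block $B$;
4. a prefix-sum tree that evaluates any $V_j$, and hence any score, in time $O(\log N)$.

A locked pair is stored at its taller block, or at the left block in a tie. Its slot is indexed by the side and height of the partner, which together with the pointer determine that partner. The heights of all blocks sum to $O(N)$, so the total space is $O(N)$.

Algorithm 1 returns a maximizer over $I\times J$, for any blocks $I<J$, in $O(\log N)$ steps.

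**Algorithm 1: BEST(I, J)**
```
while |I| > 1 or |J| > 1 do
    if |J| > 1 and I does not straddle λ(J) then
        J ← right half of J if max I < λ(J), else left half
    else if |I| > 1 and J does not straddle ρ(I) then
        I ← left half of I if min J ≥ ρ(I), else right half
    else
        return the maximizer stored for the locked pair (I, J)
return the only element of I × J
```

### 3.2 Updates

Suppose a constant is added to $V_t,\dots,V_{N-1}$. Call a block *touched* if it straddles $t$. On an untouched block, $V$ changes by a constant, so its pointers and its top pair remain correct. If $I<J$ are both untouched, their lock status is unchanged and $S$ changes by a constant on $I\times J$. Their stored maximizer therefore remains correct.

We repair everything else in three passes. Write $B',B''$ for the halves of a block $B$.

1. Recompute the pointers of the touched blocks from the bottom up, by binary search. To test whether $i$ prefers $J''$, compare BEST$(\{i\},J')$ with BEST$(\{i\},J'')$. These calls read only pointers of smaller blocks. The pointer $\rho$ is symmetric. Each block costs $O(\log^2N)$.
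2. List the $O(\log^2N)$ pairs that are now locked and have a touched member. Process them in increasing order of the sum of their heights, storing the better of BEST$(I',J)$ and BEST$(I'',J)$. These calls read only pairs with a smaller sum of heights, which are already correct. Each pair costs $O(\log N)$.
3. For each touched block $B$, from the bottom up, set $\mathrm{top}(B)$ to the best of BEST$(B',B'')$ and the top pairs of its halves, where these exist.

The total is $O(\log^3N)$, and the answer is the top pair of the root. Treating every block as touched builds the structure in time $O(N\log^2N)$. This proves Lemma 3.1. □

### 3.3 Description and Calibration

The *cells* of $X$ are its distinct values and the open intervals into which they cut the line.

**Corollary 1.** The significant intervals that are unions of cells can be listed in time $O(\log^2M)$ each.

**Corollary 2.** For a stream of $n\ge M$ points with a fixed reference window, the maximum over time of $\phi$, or of $\Xi$, can be computed exactly in time $O(n\log^4M)$.

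## 4 When Both Windows Slide

If $X$ changes, so does $U$. Pointers of untouched blocks then drift relative to one another, and one update can change the lock status of many pairs. We still obtain a fast algorithm, with a cost that depends on the threshold.

**Theorem 4.1.** Suppose that each step replaces one point of $X$ and one point of $Y$, arbitrarily. The test $\phi>\alpha$, or $\Xi>\alpha$, can be run deterministically for $n$ steps in total time
$$\tilde O\big((M+n)(1+(\alpha^2M)^{1/6})\big).$$

For equal windows, [3, Theorem 3.3] and a union bound show that $\alpha^2M=O(\log(n/p))$ suffices for false alarm probability $p$ over $n\ge M$ points. At such thresholds the time per point is polylogarithmic in $n/p$.

An interval is now described by its *length* $x=u+v$ and one of its two counts.

**Lemma 4.1.** For either test there are at most four conditions of the form $v>g(x)$ or $u>g(x)$ such that an interval is significant exactly when one of them holds. Each $g$ is concave and continuous on $[0,M]$, and
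$$|g''(x)|\le\kappa\min(x,M-x)^{-3/2},\qquad \kappa=O(\alpha\sqrt M).$$

Appendix B splits the intervals by length and location, which leaves the following problem. The sets $P_1,P_2$ represent left and right endpoints, measured from a common pivot.

**Lemma 4.2.** Let $g:\mathbb Z\to\mathbb R$ be concave and affine on each side of $[0,M]$, with second differences at most $\eta$ in absolute value. Let $P_1,P_2\subset\mathbb Z^2$ each have distinct abscissae that stay in a fixed range of length $L=O(M)$. An *operation* does one of the following:

- inserts or deletes a point;
- translates all points of one set beyond some abscissa by an integer vector with horizontal component $\pm1$.

If scores can be compared in constant time, a pair $(p,q)\in P_1\times P_2$ maximizing $y_p+y_q-g(x_p+x_q)$ can be reported after each of $L$ operations in total time $\tilde O\big(L(1+\eta^{1/3}L^{1/2})\big)$.

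We keep each set in the leaves of a balanced tree. Coordinates within a node are relative to its first point, so translating a whole node does not change it. A node that does change is discarded and replaced by a new one, as are its ancestors. An operation creates $O(\log M)$ nodes.

Let $w(I)$ be the horizontal width of node $I$. Its *age* is one plus the number of operations since its creation. The age of a pair of nodes is the smaller of their ages.

Each internal node $J$ stores the least integer $b(J)$, possibly $\pm\infty$, such that for $z\ge b(J)$ the maximum of $y-g(z+x)$ over $J$ is attained in the right child. It exists by Lemma 2.1. These numbers locate a maximizer for any $z$ by one descent. Hence $b(J)$ can be computed for a new node by binary search.

SEARCH$(I,J,z)$ maximizes $y_p+y_q-g(z+x_p+x_q)$ over $I\times J$. Let $\mathrm{Right}(I,J,z)$ be the statement that this maximum is attained with $p$ in the right child of $I$. It is monotone in $z$, by Lemma 2.1 applied to the convex function
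$$h(t)=\max_{q\in J}\,[y_q-g(t+x_q)].$$
For each pair encountered, a table records the largest $z$ at which the statement is known to be false and the smallest at which it is known to be true.

**Algorithm 2: SEARCH(I, J, z)**
```
while w(I)·w(J) > L do
    if      z ≥ b(J)         then J ← right child of J
    else if z + w(I) < b(J)  then J ← left child of J
    else if z ≥ b(I)         then I ← right child of I
    else if z + w(J) < b(I)  then I ← left child of I
    else
        if the table does not decide Right(I, J, z) then     (a miss)
            a ← age of (I, J)
            decide Right(I, J, ·) on [z−a, z+a] by binary search,
                calling SEARCH on J and each child of I
        I ← the child indicated by Right(I, J, z)
    on a move to a right child, add its horizontal offset to z
solve the remaining pair directly (Appendix B.2)
```

After each operation we call SEARCH on the two roots. The key point is that a miss looks ahead by the age of the pair. Old nodes may have drifted far, but they are then examined only rarely.

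## 5 Hardness

We now take $m_1=m_2=m$. In the *adjacent windows* scheme, $Y$ holds the latest $m$ points and $X$ holds the $m$ points before them. A *$D$-graph* is a tripartite graph with $D$ vertices in each part.

**Theorem 5.1.** Consider the following tasks, each performed after every arrival and without restarts.

(a) With adjacent windows, decide whether $\phi>\alpha$, or whether $\Xi>\alpha$. Here $\alpha^2m$ lies between a sufficiently large constant and $m^{3/4}$.

(b) With a fixed reference window, report the value of $\phi$.

There is an integer $D$, with $D=\Theta((\alpha^2m)^{1/6})$ in case (a) and $D=\Theta(m^{1/6})$ in case (b), for which the following holds. From a list of $\Theta(m/D^2)$ arbitrary $D$-graphs, one can construct in time $\tilde O(m)$ a stream of at most $3m$ points whose answers reveal whether any of the graphs contains a triangle.

The adjacency matrices of these graphs have total size $\Theta(m)$. Amortized time $m^{o(1)}$ would thus test a batch of dense graphs for triangles in almost linear time. For $D=m^{\Omega(1)}$, we know how to do this only if the exponent of matrix multiplication is 2.

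**Corollary 3.** Let $\epsilon>0$, and in case (a) let $\alpha^2m=\Theta(m^\beta)$ for a fixed $\beta>0$. An algorithm with amortized time $O(D^{1-\epsilon})$ per point gives, by a combinatorial reduction, triangle detection on $n$ vertices in time $n^{3-\Omega(1)}$.

*Proof.* Split the vertices into parts of size $D$ and form a $D$-graph for each triple of parts. Choose $m$ so that $(n/D)^3=\Theta(m/D^2)$. The total time is $\tilde O(mD^{1-\epsilon})=\tilde O(n^3/D^\epsilon)$. □

By [16], a truly subcubic combinatorial algorithm for triangle detection gives one for Boolean matrix multiplication. Here "combinatorial" has its usual informal meaning, which excludes Strassen-like methods. Under the conjecture that no such algorithm exists, the exponent $1/6$ in Theorem 4.1 is optimal among combinatorial algorithms.

## 6 Related Work

Logarithmic updates for linear discrepancy over intervals appear in [6] and [3]. Convex discrepancy functions were treated exactly in the static setting in [4], and approximately in [1, 14].

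The scores in Lemma 3.1 form a triangular inverse Monge matrix, and searching in Monge matrices is classical [2]. Our pointers are the envelope breakpoints of Kaplan et al. [11], maintained in the manner of Overmars and van Leeuwen [15]. The submatrix maximum structures of [11, 8] are static. Lahn and Raghvendra [13] support raising a single row together with column queries. Chen [5] handles interval additions during a sweep over the columns. Eppstein [7] maintains the extremum of a function of two arguments under insertions and deletions of single elements.

Our updates shift whole ranges of both rows and columns, and we need the global maximum. To our knowledge, locked pairs and the look-ahead of Section 4 are new. Without the Monge property, maintaining a maximum under row and column increments is Erickson's problem, to which online matrix-vector multiplication reduces [9].

The lattice count in Appendix B.2 is a form of Jarník's argument [10].

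## 7 Conclusions and Future Work

The detector of [3] can be run exactly over all intervals, with relativized discrepancy, in polylogarithmic time per point. This depends on two features of its design: the threshold is fixed, and so is the reference window. Giving up either one allows the general problem to encode triangle detection.

Several questions remain. The exponent for maintaining the value lies between our conditional $1/6$ and $2/3$. That reduction covers $\phi$ but not $\Xi$, and all our hard streams use repeated values. We do not know whether Theorem 4.1 is tight for $\alpha\gg M^{-1/8}$. We have not implemented the algorithms or optimized their logarithmic factors.

## A Proof of Theorem 3.1 and Corollaries 1 and 2

*Proof of Theorem 3.1.* Replace $R$ by the convex hull of its integer points, which does not change the test. Column $u$ of the original region contains $um_2/m_1$, so binary search finds its extreme integer points, if any. The hull therefore takes $O(M\log M)$ queries. It has the form
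$$g_-(u)\le v\le g_+(u),\qquad 0\le u\le m_1,$$
with $g_+$ and $-g_-$ concave. Their values at integers are ratios of $O(\log M)$-bit integers, and we tabulate them.

It suffices to examine unions of consecutive cells. An interval containing points of $X$ lies between two such unions with the same count $u$. An interval containing no point of $X$ lies between the empty set and one open cell. In both cases, convexity shows that if the two extremes are accepted, so is the interval.

Let $U_j,V_j$ count the points of $X,Y$ in the first $j$ cells. There is an alarm exactly when, for some $i<j$,
$$V_j-V_i>g_+(U_j-U_i)\qquad\text{or}\qquad V_j-V_i<g_-(U_j-U_i).$$
Apply Lemma 3.1 to $(V,g_+)$ and to $(-V,-g_-)$. Sliding $Y$ causes two suffix additions in each structure. □

*Proof of Corollary 1.* Recursively split the pairs inside a block $B$ into those inside $B'$, those inside $B''$, and $B'\times B''$. Split a product by halving one factor. Abandon any part whose maximum is not positive, which is checked in time $O(\log M)$. The recursion has depth $O(\log M)$. □

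*Proof of Corollary 2.* The possible values of $\phi^2$ and $\Xi^2$ are fractions in $[0,4]$ with denominators $M^{O(1)}$. Bisect on $\alpha^2$, making one pass over the stream for each trial. After $O(\log M)$ passes, the bracket contains only one possible value. An interval reported in the last pass that raised an alarm attains it. If no pass raised an alarm, the maximum is zero. □

## B Proof of Theorem 4.1

### B.1 Proof of Lemma 4.1

Put $z=x/M$ and $\theta=(m_1-m_2)/(2M)$. Then
$$\mu=z+\theta\delta,\qquad v=m_2z+\frac{m_1m_2}M\delta,\qquad u=m_1z-\frac{m_1m_2}M\delta .$$
An interval is significant for $\phi$ when $\delta^2>\alpha^2\mu$ or $\delta^2>\alpha^2(1-\mu)$. It is significant for $\Xi$ when $\delta^2>\alpha^2\mu(1-\mu)$. With $b=\alpha^2\theta^2/4$, completing squares turns these three conditions into
$$\big|\delta-\tfrac12\alpha^2\theta\big|>\alpha\sqrt{z+b},\qquad \big|\delta+\tfrac12\alpha^2\theta\big|>\alpha\sqrt{1-z+b},$$
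$$\big|(1+\alpha^2\theta^2)\delta-\tfrac12\alpha^2\theta(1-2z)\big|>\alpha\sqrt{z(1-z)+b}.$$
Each square root is concave in $z$, with second derivative $O(\min(z,1-z)^{-3/2})$. Each choice of sign gives a condition $v>g(x)$ or $u>g(x)$. Here $g$ is an affine function plus a nonnegative multiple, at most $\alpha M$, of the square root. Substituting $z=x/M$ gives the bound. □

Comparing two scores involves at most two square roots of rationals, so it can be done exactly in constant time.

### B.2 Proof of Lemma 4.2

Every step of SEARCH retains a maximizer, so only the running time needs proof. Let $H=O(\log M)$ bound the tree heights and the lengths of binary searches.

**Direct solution.** Suppose that $w(I)w(J)\le L$ and, by symmetry, $w(I)\le w(J)$. Put $\sigma_t=g(t+1)-g(t)$, and let $p_t$ be the rightmost maximizer of $y-\sigma_tx$ in $I$. As $t$ increases, $p_t$ moves to the right. We store at every node the first $t$ for which its maximizer lies in the right child, computed in the same way as $b$. One descent then finds $p_t$.

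Let $(p,q)$ be optimal and let $t=z+x_p+x_q$. Since $g(s)\le g(t)+\sigma_t(s-t)$ for every integer $s$, the pair $(p_t,q)$ is also optimal. It therefore suffices to list the distinct points $p_t$ for $z\le t\le z+w(I)+w(J)$ and to find the best partner of each. Binary search and descent do this in $O(H^2)$ time per point.

Suppose there are $k+1$ such points. If $p_s\ne p_t$ and $s<t$, the segment joining them has slope in $[\sigma_t,\sigma_s)$. Thus the $k$ segments joining consecutive points have distinct slopes in a range of length at most $2\eta w(J)$.

At least half of these segments have horizontal length at most $2w(I)/k$. Distinct fractions with denominators at most $B$ differ by at least $B^{-2}$. Hence
$$k/2-1\le 2\eta\,w(J)\,\big(2w(I)/k\big)^2 .$$
Since $w(I)^2w(J)\le L^{3/2}$, we obtain $k=O(1+\eta^{1/3}L^{1/2})$.

**Displacement.** Let $o(I)$ be the current abscissa of the first point of $I$. Every state $(I,J,z)$ reached by the algorithm satisfies
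$$|z-o(I)-o(J)|\le H\cdot\mathrm{age}(I,J).\tag{1}$$
Indeed, the left side is zero at the roots and is preserved by descents. A recursive call adds at most the age of the pair that missed. Calls are nested at most $H$ deep, and ages do not decrease down a tree.

**Misses of one pair.** Consider the period in which the age of a pair lies in $[2^e,2^{e+1})$. An operation moves each origin by at most one. By (1), all arguments $z$ in this period lie in a range of length $O(H2^e)$. The look-ahead ensures that the arguments of any two misses are more than $2^e$ apart. Summing over $e$, each pair misses $O(H^2)$ times.

**Number of pairs that miss.** At a miss,
$$z<b(J)\le z+w(I),\qquad z<b(I)\le z+w(J),\qquad w(I)w(J)>L.$$
These conditions are symmetric. Charge the pair to its younger node, say $J$, and let $\tau(J)$ be the final age of $J$. The node $I$ was present when $J$ was created. Write $o_0$ for origins at that moment.

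By (1) and the first condition, the span $[o_0(I),o_0(I)+w(I)]$ comes within $O(H\tau(J))$ of the fixed number $b(J)-o_0(J)$. Also $w(I)>L/w(J)$, and nodes of equal depth have disjoint spans. The number of pairs charged to $J$ is therefore
$$O\big(H+H^2\,\tau(J)\,w(J)/L\big).$$
There are $O(LH)$ nodes altogether. At any time, the widths of the live nodes sum to $O(LH)$, so $\sum_J\tau(J)w(J)=O(L^2H)$. Hence $O(LH^3)$ pairs ever miss.

Each miss makes $O(H)$ calls, so there are $\tilde O(L)$ calls in all. Apart from its recursive calls, each takes $O(H)$ steps and one direct solution. □

### B.3 Completing the Proof

We may assume that $M$ is large. Sort the points, breaking ties arbitrarily. A *cut* is a position in this list that does not separate equal values. Intervals correspond to pairs of cuts. Fix one condition from Lemma 4.1 and write it as $y>g(x)$. We maintain the maximum of $y-g(x)$, performing deletions before insertions so that the list never has more than $M$ points.

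For a range of integer lengths, define a *surrogate* that equals $g$ on the range and continues affinely with its first and last differences. By concavity, the surrogate is at least $g$ at every integer in $[0,M]$. It never overestimates a score, and it is exact on its range.

Put $M'=\lceil31M/32\rceil$. For each power of two $L<M'$, partition the list into chunks of between $L/4$ and $L$ points. Standard splitting and merging changes $O((M+n)/L)$ chunks in total. We keep two kinds of instances of Lemma 4.2.

- At each chunk boundary, use the cuts in the eight chunks on either side and the surrogate for $[L,\min(2L,M')]$. Every interval with length in this range reaches some chunk boundary and is covered by that boundary's instance.
- If $L\le M/32$, use the cuts in the first eight and last eight chunks, with a pivot between them, and the surrogate for $[M-2L+1,\,M-L+1]$. This covers every interval with length in that range.

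These ranges cover all positive lengths. The best interval reported by any instance is therefore optimal. We keep the reports in a priority queue.

Every instance at scale $L$ has $\eta=O(\kappa L^{-3/2})$. An insertion or deletion causes $O(1)$ operations in $O(1)$ instances per scale. Rebuild an instance after $L$ operations, or when its chunks are split or merged. Its abscissae then stay in ranges of length $O(L)$, and its total cost is $\tilde O(L(1+\kappa^{1/3}))$.

Each scale creates $O((M+n)/L)$ instances. Summing over scales and using $\kappa=O(\alpha\sqrt M)$ proves the theorem. □

## C Proof of Theorem 5.1

In this appendix an interval has *vector* $(x,y)=(u+v,\,v-u)$. Put $T=\alpha^2m/2$. For $x\le m$, the interval is significant exactly when $|y|>\Gamma(x)$, where
$$\Gamma(x)=\sqrt{Tx}\ \text{ for }\phi,\qquad \Gamma(x)=\sqrt{Tx\,(1-x/(2m))}\ \text{ for }\Xi.$$
We call $y-\Gamma(x)$ the *excess*. Throughout, $D$ is sufficiently large.

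### C.1 From Layouts to Streams

A *configuration* consists of left points $p_{i,t,k}$ and right points $q_{i,t,k}$, with $1\le i\le G$ and $1\le t,k\le D$. They are integer points with $x\equiv y\pmod 2$. On each side, abscissae increase in lexicographic order of the indices.

A configuration describes windows whose distinct values, in increasing order, have the following vectors:

1. the differences of consecutive left points, from last to first;
2. the *central* vector $p_{1,1,1}+q_{1,1,1}$;
3. the differences of consecutive right points, from first to last;
4. a *padding* vector that brings the total to $(2m,0)$.

A value with vector $(x,y)$ has $(x-y)/2$ copies in $X$ and $(x+y)/2$ copies in $Y$. We call $x$ its *size*.

An interval containing the padding has the same statistic as its complement. So we need only consider sums $p+q$ and differences of two points on one side. To *lower* a point by $j$ is to subtract $(j,j)$ from it. This changes only $Y$.

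A *layout* specifies a configuration and a threshold for each $d=2,\dots,2D$, and a number $Q\ge D^3$ with $GQD^2=\Theta(m)$. It must have four properties.

- **(L1)** If $t+t'=d$, then $p_{i,t,k}+q_{i,t',k'}$ has positive excess exactly when $k=k'$.
- **(L2)** The excess of $p_{i,t,k}+q_{i',t',k'}$ is negative if $i\ne i'$. Otherwise it is at most $O(1+(t+t'-d)^2/D)$.
- **(L3)** After any lowerings by $O(D)$, every value has $|y|\le x/2$, and no difference of points on one side is significant. Every sum $p+q$ has $y>0$, $x\le m$ and $\Gamma'(x)\le1/2$.
- **(L4)** Sizes are $\Omega(Q)$ where only $k$ changes, $\Omega(DQ)$ where $t$ changes but $i$ does not, and $\Omega(D^2Q)$ elsewhere. As $d$ runs through its range, the vector of a value of size $x$ has total variation $O(x/Q)$.

We show that a layout yields the required stream.

**A penalty.** Let $\nu(j)$ be the largest power of two dividing $j$. Put $\pi(r,r)=0$, and for $t\ne r$ put
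$$\pi(t,r)=1+\#\{j:\ \min(t,r)\le j<\max(t,r),\ \ |j-r|\,\nu(j)\ge D\}.$$
Let $a=|t-r|\ge1$. The range of $j$ contains $\lfloor a/2\rfloor$ consecutive integers with $|j-r|\ge a/2$. Among them, every multiple of the least power of two that is at least $2D/a$ is counted. Therefore
$$\Omega(1+a^2/D)\le\pi(t,r)\le D.\tag{2}$$
As $r$ moves monotonically, the condition on each $j$ changes $O(1)$ times. Thus each increment $\pi(j+1,r)-\pi(j,r)$ has total variation $O(1)$, while $\pi(1,r)$ and $\pi(D,r)$ have total variation $O(D)$.

**One batch.** Take $G$ graphs indexed by $i$, with parts indexed by $t$, $t'$ and $k$. Visit all pairs $(r,r')$, ordered first by $d=r+r'$ and then by $r$. At this *stage*, start from configuration $d$ and apply the following lowerings, where $C$ is a large constant.

- Lower $p_{i,t,k}$ by $C\pi(t,r)$ and $q_{i,t',k}$ by $C\pi(t',r')$.
- Lower $p_{i,t,k}$ by $C$ if $tk$ is not an edge of graph $i$. Do the same for $q_{i,t',k}$ and $t'k$.
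- Lower every $p_{i,r,k}$ by $C$ if $rr'$ is not an edge of graph $i$.

Each unit of lowering reduces an excess by at least $1/2$. By (L2) and (2), a sum can keep positive excess only if $i=i'$ and neither point was lowered. This forces $(t,t')=(r,r')$. By (L1) and (L3), the statistic exceeds the threshold exactly when some graph has a triangle $(r,r',k)$.

A batch consists of $O(D)$ monotone sweeps. The lowerings contribute total variation $O(1)$, $O(D)$ and $O(D^2)$ to the three kinds of value in (L4), respectively. So a value of size $x$ has variation $O(x/Q)$ per batch, including the transition to the next batch.

**The stream.** Run $\lfloor\epsilon_0Q\rfloor$ batches, for a small constant $\epsilon_0$. They handle $\Theta(GQ)=\Theta(m/D^2)$ graphs.

Suppose a transition between stages changes the multiplicities of value $j$ by $a_j$ in $X$ and $b_j$ in $Y$. Then $\sum a_j=\sum b_j=0$. Put $n_j=\max(|a_j|,|b_j|)$. Let $Y$ drop $n_j$ copies of value $j$ and receive $n_j+b_j$ new ones. With adjacent windows, $X$ receives the $n_j$ dropped copies and drops $n_j-a_j$. With a fixed reference, our layout will have all $a_j=0$.

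A value of size $x$ starts with at least $x/4$ copies in each window and loses $O(\epsilon_0x)$ in all. So only initial points need ever be dropped, and we order the initial windows to drop them at the required times. There are at most $m$ further arrivals. For both layouts below, listing the changes takes time $\tilde O(m)$.

It remains to construct the layouts. In both, $K$ is a large constant, chosen before $C$. In estimates that are used to choose $K$, all dependence on $K$ is displayed.

### C.2 A Layout for Case (a)

The threshold is the given one for every $d$. Put $A=K^5D^2$, with $D$ maximal such that $A^3\le T$, and put
$$G=Q=\big\lfloor\sqrt{m/(KA)}\big\rfloor.$$
Since $T\le m^{3/4}$, we have $Q\ge D^3$.

Let $\gamma(x)=\Gamma(2x)/2$. This curve takes the slopes in $[A/(2Q),\,2A/Q]$ at abscissae $\Theta(AQ^2)=O(m/K)$. At abscissae of that order, $-\gamma''$ and $-\Gamma''$ are $\Theta(Q^{-3})$.

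**Slopes.** There are $\Omega(AQ)$ reduced fractions $a/b$ with $a\in[A,2A]$ and $b\in[Q,2Q]$, and they are at least $1/(4Q^2)$ apart. Sort them in decreasing order and keep every $4K$-th. Cut the result into runs of $D$. At least half of the runs have extent $O(KD/Q^2)$, and we keep every $K^3D$-th of these.

This leaves $\Omega(KQ)$ runs, of which we use $G$. Write $\lambda_{i,k}$ for fraction $k$ of run $i$. Distinct fractions differ by at least $K/Q^2$, and fractions in distinct runs differ by $\Omega(K^4D^2/Q^2)$.

**Points.** Let $\lambda_{i,k}=a/b$. On $2\mathbb Z^2$, the form $by-ax$ takes every even value, each along a progression with horizontal step $2b$. Over a horizontal distance $O(Q)$, the curve $\gamma$ departs from its tangent by $O(1/Q)$. So there is a point $h_{i,k}\in2\mathbb Z^2$ whose abscissa is within $O(Q)$ of the place where $\gamma'=\lambda_{i,k}$, and which satisfies
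$$y=\gamma(x)+K/Q+O(1/Q).$$

Let $e_i=(W_i,\,2K^2DA)$, where $W_i$ is the even integer nearest to $2K^2DA/\lambda_{i,1}$. Then $W_i=\Theta(K^2DQ)$, and $e_i$ has slope $\lambda_{i,1}+O(K^3D/Q^2)$. Define
$$p_{i,t,k}=h_{i,k}+(t-d)e_i,\qquad q_{i,t,k}=h_{i,k}+t\,e_i.$$

**(L1).** Put $\Delta=|\lambda_{i,k}-\lambda_{i',k'}|$. The excess of $h_{i,k}+h_{i',k'}$ is twice the height of their midpoint above $\gamma$, namely
$$2K/Q+O(1/Q)-\Theta(Q^3\Delta^2).$$
This is positive for $\Delta=0$, and is $-\Theta(Q^3\Delta^2)$ for $\Delta\ge K/Q^2$. If $i=i'$ and $t+t'=d$, the translations cancel, which proves (L1).

**(L2).** At the abscissa of $h_{i,k}+h_{i',k'}$, the slope of $\Gamma$ lies between the two fractions, up to $O(Q^{-2})$.

If $i=i'$, the sum is translated by $je_i$, where $j=t+t'-d$. The slope of $e_i$ differs from that of $\Gamma$ by $O(D/Q^2)$. By Taylor's theorem, the excess increases by at most
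$$O\big(|j|DQ\cdot D/Q^2+(jDQ)^2/Q^3\big)=O(j^2/D).$$

If $i\ne i'$, both translations have slopes within $O(\Delta)$ of that of $\Gamma$. Their horizontal lengths are $O(K^2D^2Q)=O(Q^3\Delta/K^2)$. The excess increases by $O(Q^3\Delta^2/K^2)$ and so remains negative.

**(L4).** Within a run, the points $h_{i,k}$ are $\Omega(KQ)$ apart and span $O(KDQ)$, which is much less than $W_i$. Consecutive runs at slope distance $\Delta$ are $\Theta(Q^3\Delta)=\Omega(K^4D^2Q)$ apart, which is much more than $DW_i$. This gives the required order and sizes.

Three kinds of vector depend on $d$. A vector between two left runs varies by $O(D|W_{i+1}-W_i|)=O(D+Q^2\Delta)$ and has size $\Theta(Q^3\Delta)$. The central and padding vectors vary by $O(D^2Q)$ and have size $\Theta(D^2Q^2)$.

**(L3).** The same Taylor estimate puts every point, even after lowering, within $O(D)$ of $\gamma$. Since $\gamma$ is concave with $\gamma(0)=0$, a difference $(x,y)$ of points on one side satisfies
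$$|y|\le\gamma(x)+O(D)\le0.8\,\Gamma(x)+O(D)<\Gamma(x).$$
Here we used $1\le x=O(m/K)$ and $T=\Theta(D^6)$. The other claims hold because all sizes are $\Omega(D^3)$, all relevant slopes are $O(A/Q)=o(1)$, and all abscissae are $O(m/K)$.

### C.3 A Layout for Case (b)

Now the threshold moves in place of the reference window. Put $Q=K^5D^3$, with $D$ maximal such that $4Q^2\le m$. Set
$$G=D,\qquad \eta=K^2D/Q,\qquad c_t=1+2\eta t,\qquad s_{i,k}=Q+K^4D^2i+Kk .$$
Let $h_{i,t,k}=(x,y)$, where $y=\lfloor c_ts_{i,k}\rfloor$ and $x$ is the least integer at least $y^2/c_t$ with the parity of $y$. With $\sigma_i(j)=\lfloor j\eta s_{i,1}\rfloor$, define
$$p_{i,t,k}=h_{i,t,k}+\sigma_i(d-t)\,(1,1),\qquad q_{i,t,k}=h_{i,t,k}-\sigma_i(t)\,(1,1).$$
All movements are multiples of $(1,1)$, so $X$ is fixed. Put $E_d=2+2\eta d$. In configuration $d$ we compare $m\phi^2/2$ with $T=E_d-K/Q^2$.

**(L1).** Write $f(x,y)=y^2/x$. For $h=(x,y)$ and $h'=(x',y')$,
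$$f(h)+f(h')-f(h+h')=\frac{xx'}{x+x'}\Big(\frac yx-\frac{y'}{x'}\Big)^2 .$$
Take $h=h_{i,t,k}$ and $h'=h_{i',t',k'}$, and put $j=t+t'$ and $\Delta=|s_{i,k}-s_{i',k'}|$. We have
$$c_t-O(Q^{-2})\le f(h)\le c_t,\qquad x/y=s_{i,k}+O(1),$$
and likewise for $h'$. Hence $f(h+h')$ equals $E_j-O(Q^{-2})$ if $\Delta=0$, and $E_j-\Theta(\Delta^2/Q^2)$ if $\Delta\ge K$. When $i=i'$ and $j=d$, the shifts cancel, which proves (L1).

**(L2).** The abscissa of $h+h'$ is $E_j\bar s^2$ for some $\bar s=s_{i,k}+O(\Delta+1)$. Its excess is therefore at most
$$\big(E_j-\sqrt{E_jE_d}\big)\bar s-\Omega(\Delta^2/Q)+o(1)=(j-d)\eta\bar s+O\Big(\frac{(j-d)^2}{KD}\Big)-\Omega(\Delta^2/Q)+o(1).$$
The shifts add $\sigma_i(d-t)-\sigma_{i'}(t')+o(1)$ to the excess.

If $i=i'$, this addition is $(d-j)\eta\bar s+O(1)$, because $D\eta\cdot KD=O(1)$. The required bound follows.

If $i\ne i'$, the addition is $(d-j)\eta\bar s+O(D\eta\Delta+1)$. Now $\Delta\ge K^4D^2/2$, so $\Delta^2/Q=\Omega(K^3D)$. Each of $D\eta\Delta$, $(j-d)^2/(KD)$ and $1$ is then $O(\Delta^2/(K^2Q))$. The excess is negative.

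**(L4).** The abscissa of $h_{i,t,k}$ is $c_ts_{i,k}^2+O(Q)$, and the shifts are $o(Q)$. Steps in $k$, $t$ and $i$ therefore have sizes $\Theta(KQ)$, $\Theta(K^2DQ)$ and $\Theta(K^4D^2Q)$. When $d$ increases by one, their vectors change by $0$, $O(1)$ and $O(1)$, respectively. The central and padding vectors have size $\Theta(Q^2)$ and change by $O(D)$.

**(L3).** Before lowering, each of the three kinds of step has $|y|=O(x/Q)$, with an absolute constant. Each side spans $O(Q^2/K)$ horizontally. After lowering by $O(D)$, a difference of points on one side thus has
$$y^2/x\le O(1/K)+o(1)<1<T.$$
The remaining claims hold because all sizes are $\Omega(D^3)$, and every sum $p+q$ has $Q^2\le x\le3Q^2$ and $y=\Theta(Q)$.

This completes both layouts and the proof of Theorem 5.1. □
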